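# From Universality to Approximation Rates for RBF Networks with Smooth Kernels and with Hölder Radial Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We relate the uniform approximation error of an RBF network on a ball in $R^r$ to its number $n$ of hidden nodes, with unrestricted weights, centroids and smoothing factors. First, for every infinitely differentiable kernel and each of three standard classes of networks, universality is shown to be equivalent to the rate $n^{-s/r}$ on $C^s$ for all $s>0$. Next, for variable smoothing factors, this rate is proved for $s<r(\alpha+1/2)$ whenever the kernel is radial and, on some annulus, is Hölder of order $\alpha>0$ and not polyharmonic. The same holds for perceptron networks whose activation is Hölder of order $\alpha$ and nonpolynomial on some interval. Finally, for locally Hölder radial kernels and variable smoothing factors, universality is shown to be equivalent to the rate $n^{-s/r}$ for $s\le r/2$. This rate cannot be improved over that family of kernels.

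## I. Introduction

Universal approximation requires very little of a nonlinearity. Perceptron networks with a continuous activation are universal unless the activation is a polynomial [1], and similarly weak conditions are known for RBF networks [2], [3]. Park [4] divided RBF networks into three classes, gave a general density condition, and represented functions as integrals of RBFs by a wavelet inversion formula. He left open how to discretize the formula and how the error depends on the number of hidden nodes in each class.

The classical rate $n^{-s/r}$ has been obtained for much more special nonlinearities. Mhaskar [5] proved it for smooth activations whose derivatives are all nonzero at one point. Surface splines and Gaussians are treated in [6] and [7], and analytic, sigmoidal and localized activations in [8]-[10]. For the activation $t_+^m$, the rate was proved for $s\le m+(r+1)/2$, in $L^2$ by Petrushev [11] and in the uniform norm in [12], [13], where discrepancy theory is used. The results for general activations in [14] give smaller exponents when the activation has finite smoothness.

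The objective of this paper is to show that, for large families of kernels, universality itself forces the classical rate. Section III does this for all smooth kernels in all three classes. The main result, proved in sections IV and V, concerns rough kernels. It needs only some positive smoothness on one interval. There is no assumption on decay, monotonicity, positive definiteness or the Fourier transform, and the kernel may be nowhere differentiable. For example, if $r\ge2$, then every nonpolynomial locally Hölder activation approximates Lipschitz functions uniformly at the rate $n^{-1/r}$. So does every nonpolynomial locally Hölder radial kernel with variable smoothing factors. To our knowledge, the classical rate has not been established in this generality in any norm. Section VI gives consequences, including a dimension-independent bound, and examples of sharpness.

The proof magnifies the kernel at a selected place and scale, uses the result as a wavelet, and discretizes the inversion formula. Several ideas are borrowed. The scale is a Pólya peak [15]. The random sampling is that of Maurey and Barron [16]. The passage from one variable to several by cubature follows [11]. Logarithms are removed by a truncation and iteration modelled on de Leeuw, Kahane and Katznelson [17].

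We use the following notation. $W$ is the closed unit ball of $R^r$, $r\ge1$. The spectrum of $g$ is the support of $\hat g(\xi)=\int g(x)e^{-i\langle\xi,x\rangle}dx$. A dyadic number is one of $1,2,4,\dots$. Fix an even smooth function $\chi$, supported in $1/2\le|\xi|\le2$, with $\sum_{j\in Z}\chi(2^{-j}\xi)=1$ for $\xi\neq0$. The Littlewood-Paley pieces $g_j$, $j\ge1$, are given by the multipliers $\chi(2^{-j}\|\xi\|)$, and $g_0=g-\sum_{j\ge1}g_j$. The space $B^\alpha_{q,\infty}$ has the norm $\sup_j2^{j\alpha}\|g_j\|_q$, and $C^s(W)$ consists of the restrictions of $B^s_{\infty,\infty}(R^r)$. It contains the usual Hölder and Lipschitz classes of order $s$. Constants $C,c>0$ may change from line to line.

## II. Classes of networks and kernels

Given $K:R^r\to R$, the three classes of [4] consist of the finite sums

$$Q(x)=\sum_i w_iK\Big(\frac{x_1-z_{i1}}{\sigma_{i1}},\dots,\frac{x_r-z_{ir}}{\sigma_{ir}}\Big),\qquad w_i\in R,\ z_i\in R^r,\ \sigma_{ij}>0.$$

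In $E(K)$ the smoothing factors $\sigma_{ij}$ are arbitrary. In $S_1(K)$ they depend only on $i$. In $S_0(K)$ they have one common value, which may depend on the network. We also write $\Sigma(\varphi)$ for the perceptron networks $\sum_iw_i\varphi(\langle a_i,x\rangle+b_i)$. For any of these classes $\mathcal N$, put

$$d_n(f,\mathcal N)=\inf\{\|f-Q\|_{C(W)}:\ Q\in\mathcal N\text{ has at most }n\text{ nodes}\}.$$

We say that $\mathcal N$ *has the classical rate on $C^s$* if

$$d_n(f,\mathcal N)\le Cn^{-s/r}\|f\|_{C^s(W)}\qquad(n\ge1,\ f\in C^s(W)).\tag{1}$$

A continuous function $\varphi$ *has smoothness $\alpha$* on an open interval $I$ if there is $q\in[2,\infty]$ with $\alpha>1/q$ such that $\zeta\varphi\in B^\alpha_{q,\infty}(R)$ for all $\zeta\in C_c^\infty(I)$. Hölder functions of order $\alpha>0$ are included by taking $q=\infty$. Piecewise smooth functions of class $C^{m-1}$, $m\ge1$, have smoothness $m+1/2$ with $q=2$. The property is preserved by smooth changes of variable.

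## III. Approximation theorem for smooth kernels

Associate with $S_0(K)$ the set of all nonzero real polynomials, with $S_1(K)$ the nonzero homogeneous ones, and with $E(K)$ the monomials.

**Theorem 1:** Let $K\in C^\infty(R^r)$ and let $\mathcal N$ be one of the three classes. The following are equivalent.

(i) $\mathcal N$ is dense in $C(W)$.

(ii) $P(\partial)K\not\equiv0$ for every polynomial $P$ associated with $\mathcal N$.

(iii) For every $m$, each polynomial of degree at most $m$ is a uniform limit on $W$ of networks in $\mathcal N$ with at most $(m+1)^r$ nodes.

(iv) The bound (1) holds for every $s>0$, with $C$ depending only on $r$ and $s$.

Moreover, (iii) and (iv) hold if $K$ is smooth merely on an open set $U$ and satisfies (ii) there.

*Proof:* Jackson's theorem gives (iii)⇒(iv), and (iv)⇒(i) is clear.

Suppose that $P(\partial)K=0$ for an associated $P$. Every network is then annihilated by $P(\partial)$, or by $P(\sigma\partial)$ in the case of $S_0(K)$. Normalize these operators and pass to a subsequence. It follows that each uniform limit of networks is annihilated, inside $W$, by a nonzero operator with constant coefficients. No such operator annihilates $\exp\|x\|^2$. Thus (i)⇒(ii).

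It remains to derive (iii) from (ii) on $U$.

*The class $S_0(K)$.* By (ii) and duality, the Taylor polynomials of degree $m$ of the functions $K(y+\cdot)$, $y\in U$, span all polynomials of degree at most $m$. Choose $\binom{m+r}{r}$ points $y_i$ that give a basis. For each multi-index $k$ with $|k|\le m$ there are weights with $\sum w_iK(y_i+x)=x^k+O(\|x\|^{m+1})$. Hence $\sigma^{|k|}\sum w_iK(y_i+x/\sigma)\to x^k$ as $\sigma\to\infty$. The same nodes serve for all $k$.

*The class $E(K)$.* We follow [5]. On an open set where $\partial^{(m,\dots,m)}K\neq0$, each $\partial^kK$ with $k\in\{0,\dots,m\}^r$ has a nowhere dense zero set. Choose $y$ at which none of them vanishes. Take the nodes $K(y+(t_1x_1,\dots,t_rx_r))$ with $t\in\{h,\dots,(m+1)h\}^r$. As $h\to0$, their divided differences in $t$ tend to $\partial^kK(y)x^k/k!$.

*The class $S_1(K)$.* Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$, and let $D=\dim\mathcal P_m$. Put $p_k(y)=\langle x,\nabla\rangle^kK(y)/k!\in\mathcal P_k$. Identify $P\in\mathcal P_k$ with the functional $P(\partial)$ on $\mathcal P_k$. Its value at $p_k(y)$ is $P(\partial)K(y)$. By (ii), there are nonempty open sets $U_1,\dots,U_D\subset U$ such that the $p_m(y_i)$ form a basis whenever $y_i\in U_i$.

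Fix $k<m$ and $S\subset\{1,\dots,D\}$. Let $V_S$ consist of those $P\in\mathcal P_k$ for which $P(\partial)K=0$ on $\bigcup_{i\in S}U_i$. The space $x_1^{m-k}V_S$ annihilates $p_m(y_i)$ for $i\in S$. Hence $\dim V_S\le D-|S|$, that is,

$$\dim\operatorname{span}\bigcup_{i\in S}p_k(U_i)+D-|S|\ge\dim\mathcal P_k.$$

By the defect form of Rado's theorem [18], the largest rank of a family containing one vector from each set $p_k(U_i)$ equals the minimum over $S$ of the left side. Thus some points $y_i\in U_i$ give a spanning family of $\mathcal P_k$. Shrink the $U_i$ so that all choices do, and repeat for the other values of $k$.

We obtain $D$ points that serve for every $k\le m$. Divided differences in $t\in\{h,\dots,(m+1)h\}$ of $K(y_i+tx)$ tend to $p_k(y_i)$. The number of nodes is $(m+1)D\le(m+1)^r$. □

Density criteria of the kind (i)⇔(ii) go back to Pinkus [3]. The point of Theorem 1 is that they already imply the node count in (iii).

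## IV. The rough kernel as a wavelet

Divided differences of high order amplify the roughness of a nonsmooth kernel, so the main theorem needs a different argument. We call $K$ polyharmonic on an open set if $\Delta^mK=0$ there, as a distribution, for some $m$.

**Theorem 2:** Let the continuous function $\varphi$ have smoothness $\alpha$ on an open interval $I$, and let

$$0<s<r(\alpha+1/2).$$

(i) Let $I\subset(0,\infty)$ and $K(x)=\varphi(\|x\|)$. If $K$ is not polyharmonic on $\{x:\|x\|\in I\}$, then $S_1(K)$, and hence $E(K)$, has the classical rate on $C^s$.

(ii) If $\varphi$ is defined on $R$ and is not a polynomial on $I$, then $\Sigma(\varphi)$ has the classical rate on $C^s$.

The constant in (1) depends on $\varphi$, $r$ and $s$.

The proof occupies this section and the next.

Suppose first that $\varphi\in C^\infty(I)$. In case (i), if $P(\partial)K=0$ on the annulus for a nonzero $P\in\mathcal P_m$, then averaging $P^2$ over rotations gives $\Delta^mK=0$. Hence Theorem 1 applies. In case (ii), apply Theorem 1 to $E(K)\subset\Sigma(\varphi)$, where $K(x)=\varphi(x_1+\dots+x_r)$.

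From now on $\varphi\notin C^\infty(I)$. Put $\kappa=\varphi$ in case (ii). In case (i) put $\kappa(u)=\varphi(e^u)$ and replace $I$ by $\log I$. After shrinking $I$ and changing $\kappa$ outside it, we may assume the following: $I$ is bounded, $\kappa\notin C^\infty(I)$, and $\kappa$ is a compactly supported element of $B^\alpha_{q,\infty}$ with $2\le q<\infty$ and $\alpha>1/q$. (If $q=\infty$ originally, any large finite $q$ will do.) Choose parameters such that

$$\begin{gathered}1/q<\beta<\alpha,\qquad0<\varepsilon<\tfrac14,\qquad\tfrac12<\tau<\beta+\tfrac12-\varepsilon,\\0<\gamma<\min(1,\beta-1/q),\qquad s+r\gamma<r(1-\varepsilon)\tau,\qquad p>4(r+3)/\gamma.\end{gathered}\tag{2}$$

**Lemma 1:** There are constants $M,B,C$ and a real Schwartz function $\eta$, with spectrum in $1/2\le|\xi|\le2$, that have the following property. For every $T\ge1$ there is a real continuous function $G=\sum_{i\ge0}G_i$ on $R$, where $G_i$ has spectrum in $[-2^{i+1},2^{i+1}]$, such that:

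(a) For $a>0$, $b\in R$ and $\|v\|=1$, the function $G(a\langle v,x\rangle+b)$ is a uniform limit on $W$ of networks with $M+1$ nodes.

(b) For all $L\ge1$,

$$\Big(\frac1T\int_{-LT}^{LT}G_i^2\Big)^{1/2}\le CL^B2^{-i\beta},\qquad\sup_{|t|\le LT}|G_i(t)|\le CL^B\sqrt T\,2^{-i(\beta-1/q)}.$$

(c) $\frac1T\int_{-T}^T(\eta*G)^2=1$.

*Proof:* *Choice of the scale.* There are a compact interval $I'\subset I$ and an integer $M_0>\alpha$ with $\limsup_j2^{jM_0}\|\kappa_j\|_{L^2(I')}=\infty$. Otherwise, interpolation with $\|\kappa_j\|_{H^m(I')}\le C_m2^{jm}$ would give $\kappa\in C^\infty(I)$. Define

$$A_j(y)^2=\frac1T\int_{-T}^T\kappa_j(y+2^{-j}t)^2dt,\qquad w(y)=\operatorname{dist}(y,R\setminus I)^{2M_0+2},\qquad a_j=\|wA_j\|_q.$$

Minkowski's inequality gives $\|A_j\|_q\le C2^{-j\alpha}$. Hölder's inequality and Fubini's theorem give $a_j\ge c\|\kappa_j\|_{L^2(I')}$ for large $j$.

Fix $\alpha'\in(\beta,\alpha)$. There are arbitrarily large $j_0$ at which $2^{jM_0}a_j$ is at least 1 and exceeds all its earlier values. Let $J$ maximize $2^{j\alpha'}a_j$ over $j\ge j_0$. Since $M_0>\alpha'$,

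$$a_J\ge2^{-JM_0},\qquad a_{J+i}\le2^{-i\alpha'}a_J\quad(i\ge0),\qquad a_{J-i}\le2^{iM_0}a_J\quad(0\le i\le J).\tag{3}$$

Below, $J$ is taken large in terms of $T$, and the constants depend on neither.

*Choice of the place.* Put $\theta_i=2^{i\beta}$ for $i\ge0$ and $\theta_i=2^{i(M_0+1)}$ for $i<0$. With $B_0=2M_0+3$, let

$$H(y)^q=\sum_{i\ge-J}\theta_i^q\int A_{J+i}(y+2^{-J}Tt)^q(1+|t|)^{-B_0q}dt.$$

We have $w(y)\le C(w(y+u)+|u|^{2M_0+2})$ and $\sum_i\theta_i\|A_{J+i}\|_q\le C$. Hence (3) gives

$$\|wH\|_q\le C\sum_i\theta_ia_{J+i}+C(2^{-J}T)^{2M_0+2}\le Ca_J.$$

The points within $2^{-J/2}$ of $R\setminus I$ contribute at most $C2^{-J(M_0+1)}\le a_J/2$ to $\|wA_J\|_q$. There is therefore a point $y$, at distance at least $2^{-J/2}$ from $R\setminus I$, with $A_J(y)>0$ and $H(y)\le CA_J(y)$.

*Estimates.* For $i\ge-J$ put

$$g_i(t)=\frac{\kappa_{J+i}(y+2^{-J}t)}{A_J(y)},\qquad\tilde A_i(u)^2=\frac{2^i}T\int_{|t-u|\le2^{-i}T}g_i(t)^2dt.$$

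The choice of $y$ implies

$$\Big(\frac1T\int_{-LT}^{LT}\tilde A_i^q\Big)^{1/q}\le CL^{B_0}/\theta_i.\tag{4}$$

Let $B=B_0+1$. A point $t$ enters the integral defining $\tilde A_i(u)$ whenever $|u-t|\le\min(1,2^{-i})T$. By Fubini's theorem and Hölder's inequality,

$$\Big(\frac1T\int_{-LT}^{LT}g_i^2\Big)^{1/2}\le C\max(1,2^{-i/2})L^B/\theta_i.\tag{5}$$

Now let $i\ge1$ and $|t_0|\le LT$. By (4), some $u$ with $|u-t_0|\le2^{-i-1}T$ satisfies $\tilde A_i(u)\le C2^{i/q}L^B/\theta_i$. The root mean square of $g_i$ on the interval of length $2^{-i}$ centered at $t_0$ is at most $\sqrt T\tilde A_i(u)$. Also $g_i=g_i*\Phi_i$, where $\Phi_i=2^i\Phi(2^i\cdot)$ and $\Phi$ is a Schwartz function with $\hat\Phi=1$ near $[-2,2]$. Summing this convolution over intervals of length $2^{-i}$ gives

$$\sup_{|t|\le LT}|g_i(t)|\le CL^B\sqrt T\,2^{-i(\beta-1/q)}\qquad(i\ge1).\tag{6}$$

Let $\mathsf Dg(t)=g(t+1)-g(t)$ and $M=M_0+B+3$. Define $G_i^J=\mathsf D^Mg_i$ for $i\ge1$, and $G_0^J=\sum_{i\le0}\mathsf D^Mg_i$. For $i\ge1$, (b) follows from (5) and (6). For $i\le0$ we have $\mathsf D^Mg_i=g_i*\mathsf D^M\Phi_i$ and

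$$\int|\mathsf D^M\Phi_i(u)|(1+|u|)^Bdu\le C2^{i(M-B)}.$$

Thus the norm in (5), taken for $\mathsf D^Mg_i$, is at most $C2^{3i/2}L^B$. Summation gives the first bound in (b) for $G_0^J$. The second follows from $G_0^J=G_0^J*\Phi$.

*Passage to the limit.* The sum $G^J=\sum_iG_i^J$ equals $\mathsf D^M[\kappa(y+2^{-J}\cdot)]/A_J(y)$. If $\hat\eta(\xi)=\chi(\xi)/(e^{i\xi}-1)^M$, then $\eta*G^J=g_0$, so $G^J$ satisfies (c). For fixed $i$, the functions $G_i^J$ have a common spectral bound and a common polynomial bound. Along a subsequence they therefore converge locally uniformly, for all $i$. Since $\beta>1/q$, so do the $G^J$. The limits satisfy (b), and they satisfy (c) by dominated convergence.

For $|t|+M<2^{J/2}$, the value $G^J(t)$ involves $\kappa$ only on $I$. This proves (a) in case (ii). In case (i), put $\varrho=2^J/a$ and

$$t_J(x)=2^J\log(\|x+\varrho v\|/\varrho)+b.$$

On $W$, the function $G^J(t_J(x))$ is a combination of $M+1$ nodes with centroid $-\varrho v$. Moreover $t_J(x)\to a\langle v,x\rangle+b$ uniformly. □

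An *atom* will mean a scalar multiple of a function as in (a), for any $T$, in one variable or in $r$ variables. It suffices to prove (1) for sums of $n$ atoms.

We need some notation for the inversion formula. Fix a real Schwartz function $\rho$ that has spectrum in $[-1/4,1/4]$ and is positive on $[-\pi,\pi]$. Fix $\zeta\in C_c^\infty(-3,3)$ equal to 1 on $[-2,2]$, and $\zeta_1\in C_c^\infty(2,3)$ with integral 1. For $g\in C[-3,3]$, let $Xg$ be the $2\pi$-periodic extension of $\zeta g/\rho-\zeta_1\int\zeta g/\rho$. Then $Xg$ has no constant term, and $\rho Xg=g$ on $[-2,2]$. For dyadic $\nu$, let $\Pi_\nu$ be the periodic multiplier $\chi(\cdot/\nu)$. Norms of periodic functions are taken over one period.

For a random continuous function $e$ on the ball of radius 2, in $R$ or $R^r$, put

$$[e]_{N,p}=\sup_x\|e(x)\|_{L^p(\mathbb P)}+\sup_{x\ne x'}\frac{\|e(x)-e(x')\|_{L^p(\mathbb P)}}{(N\|x-x'\|)^\gamma}.$$

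This quantity is nonincreasing in $N$, and $[e]_{N',p}\le(1+N/N')^\gamma[e]_{N,p}$. We also use it with 2 or $\infty$ in place of $p$.

**Lemma 2:** Let $\mu$ be dyadic. Let $P$ be a real trigonometric polynomial whose frequencies lie between $\mu/2$ and $2\mu$ in modulus. There is a random univariate atom $Z$ with $\mathbb EZ=\rho P$ on $[-3,3]$ and

$$[Z]_{\mu,2}\le C\sqrt\mu\,\|P\|_2,\qquad[Z]_{\mu,\infty}\le C\mu\|P\|_2.\tag{7}$$

Moreover, for all $x$ and all dyadic $\nu$, with $\vartheta=\min(1,\mu/\nu)$,

$$\|\Pi_\nu XZ(x)\|_{L^2(\mathbb P)}\le C\sqrt\mu\,\vartheta^\beta\|P\|_2,\qquad|\Pi_\nu XZ(x)|\le C\mu\,\vartheta^{\beta-1/q}\|P\|_2.\tag{8}$$

*Proof:* Let $\|P\|_2=1$. Take $G$ from Lemma 1 with $T=\mu$, and write $\ell(b)=1+|b|/T$. We build an analyzing wavelet from $G$ itself:

$$\psi(b)=\frac1T\int_{-T}^T(\eta*G)(u)\,\eta(u-b)\,du,\qquad\mathcal R(t)=\int\psi(b)G(b+t)\,db.$$

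Both functions have spectrum in $1/2\le|\xi|\le2$. By (c), $\mathcal R(0)=1$ and $\|\ell^m\psi\|_2\le C_mT^{-1/2}$ for every $m$.

Fix $h\ge0$ in $C_c^\infty(0,\infty)$ with $h(a)=1/a$ on $[1/10,10]$, and put $\Psi(t)=\int\mathcal R(at)h(a)\,da$. Pairing in the variable $\omega$, we have

$$\hat\Psi(\xi)=\langle\hat{\mathcal R}(\omega),\,h(\xi/\omega)/|\omega|\rangle.$$

Thus $\Psi$ is a Schwartz function, and $\hat\Psi(\xi)=m_\pm/|\xi|$ for $1/4\le\pm\xi\le4$, where $m_\pm=\langle\hat{\mathcal R},1_{\pm\omega>0}\rangle$. These two numbers are conjugate and have sum $2\pi\mathcal R(0)$. Hence $|m_\pm|\ge\pi$.

The function $F(t)=(\rho P)(t/T)$ has spectrum in $1/4\le|\xi|\le4$. It follows that $F=F^\sharp*\Psi$, where $F^\sharp$ is the convolution of $F$ with a member of a fixed bounded set of Schwartz functions. In particular $\|\ell^mF^\sharp\|_2\le C_m\sqrt T$. Fubini's theorem gives the inversion formula

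$$F(t)=\iint c(a,b)\,G(at+b)\,h(a)\,da\,db,\qquad c(a,b)=\int F^\sharp(u)\psi(b+au)\,du.\tag{9}$$

The Fourier transform of $c(a,\cdot)$ is $\hat\psi(\omega)\widehat{F^\sharp}(-a\omega)$. Integrating its squared modulus first in $a$ yields $\iint c^2h\le C\|\psi\|_2^2\|F^\sharp\|_2^2\le C$. To insert a weight, expand the powers of $b=(b+au)-au$ and apply the same estimate to each term. This is allowed because multiplication by a polynomial does not enlarge the spectrum of $\psi$. We get

$$\iint\ell(b)^{2m}c(a,b)^2h(a)\,da\,db\le C_m.$$

Take $m=B+1$. Draw $(a,b)$ from the probability density $\mathsf p$ proportional to $h\,(\ell^{2m}c^2+T^{-1}\ell^{-2})$. The normalizing constant is bounded above and below. Put $Z(x)=(ch/\mathsf p)\,G(a\mu x+b)$, and define $Z_i$ in the same way from $G_i$. By (9), $\mathbb EZ=\rho P$. Also

$$c^2h^2/\mathsf p\le Ch\ell^{-2m},\qquad|ch/\mathsf p|\le C\sqrt T\ell^{1-m}.$$

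The derivative $G_i^{(k)}=G_i*\Phi_i^{(k)}$ satisfies (b) with an extra factor $C_k2^{ik}$. Therefore, for $|x|\le3$,

$$\|Z_i^{(k)}(x)\|_{L^2(\mathbb P)}\le C_k\sqrt\mu\,2^{-i\beta}(2^i\mu)^k,\qquad|Z_i^{(k)}(x)|\le C_k\mu\,2^{-i(\beta-1/q)}(2^i\mu)^k.$$

The cases $k=0,1$ give (7), since $\gamma<\min(1,\beta-1/q)$. The same derivative bounds hold for $XZ_i$. Hence $\Pi_\nu XZ_i$ satisfies the bounds for $k=0$ with the extra factor $C_k\min(1,2^i\mu/\nu)^k$. Taking $k>\beta$ and summing over $i$ gives (8). □

## V. Discretization of the inversion formula

We use two standard moment inequalities, those of Bernstein and of Marcinkiewicz and Zygmund. If $\bar Y$ is the average of $n$ independent copies of a bounded variable $Y$, and $Y_k$ are independent centered variables, then

$$\|\bar Y-\mathbb EY\|_p\le C_p\Big(\frac{\|Y\|_2}{\sqrt n}+\frac{\|Y\|_\infty}n\Big),\qquad\Big\|\sum Y_k\Big\|_p\le C_p\Big(\sum\|Y_k\|_p^2\Big)^{1/2}.\tag{10}$$

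Plain sampling gives the order $1/2$. The next lemma raises it to $\tau$ by expanding the low frequencies of the sampling error again.

**Lemma 3:** Let $N$ be dyadic. Let $P$ be a real trigonometric polynomial of degree at most $N$ with no constant term. There is a random sum $Q$ of at most $CN$ atoms such that $\mathbb EQ=\rho P$ on $[-2,2]$ and

$$[\rho P-Q]_{N,p}\le CN^{-\tau}\|P\|_{H^\tau}.$$

*Proof:* Let $\|P\|_{H^\tau}=1$. Then $P=\sum_{\mu\le N}\Pi_\mu P$ and $\|\Pi_\mu P\|_2\le C\mu^{-\tau}$. For each $\mu$, average $\lceil AN(\mu/N)^\varepsilon\rceil$ independent atoms given by Lemma 2 for $\Pi_\mu P$, where $A\ge1$ will be fixed below. The sum $Q'$ of these averages has at most $CAN$ atoms, and $e=X(\rho P-Q')$ is centered.

Since $q\ge2$, we have $\vartheta^{-1/q}\le(N/\mu)^{1/2}(1+\nu/N)^{1/q}$. By (8) and (10), the contribution of $\mu$ to $\|\Pi_\nu e(x)\|_{L^p(\mathbb P)}$ is at most

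$$CA^{-1/2}\mu^{-\tau}(\mu/N)^{1/2-\varepsilon}\min(1,\mu/\nu)^\beta(1+\nu/N)^{1/q}.$$

By (2), these terms increase geometrically for $\mu\le\nu$ and decrease geometrically afterwards. Hence

$$\sup_x\|\Pi_\nu e(x)\|_{L^p(\mathbb P)}\le\begin{cases}CA^{-1/2}\nu^{-\tau}(\nu/N)^{1/4},&\nu\le N,\\CN^{-\tau}(N/\nu)^{\beta-1/q},&\nu>N.\end{cases}\tag{11}$$

Write $e=P'+e'$, where $P'=\sum_{\nu\le N/4}\Pi_\nu e$ has degree at most $N/2$. By (11) and Minkowski's inequality, the $L^p(\mathbb P)$ norm of $\|P'\|_{H^\tau}$ is at most $CA^{-1/2}$. Since $\Pi_\nu e$ has degree at most $2\nu$, its increments satisfy (11) with the extra factor $C(\nu|x-x'|)^\gamma$. Summing over $\nu\ge N/2$ gives $[\rho e']_{N,p}\le CN^{-\tau}$.

If $N\le2$, then $P'=0$ and we take $Q=Q'$. Otherwise, condition on $Q'$ and apply the construction for $N/2$ to $P'$. Call the result $Q''$, and put $Q=Q'+Q''$. On $[-2,2]$ the error is $\rho e'+(\rho P'-Q'')$, which is centered. The constants $C_N$ in the error bound satisfy

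$$C_N\le C+C2^\tau A^{-1/2}C_{N/2}.$$

They stay bounded if $A$ is large. The total number of atoms is at most $CA(N+N/2+\cdots)$. □

The next two lemmas convert moment bounds into uniform bounds without a logarithmic loss. For dyadic $\Lambda$ and $u$ on $R^r$, put

$$\|u\|_{(\Lambda)}=\|(1+\|\xi\|/\Lambda)^{r+3}\hat u\|_2.$$

**Lemma 4:** Let $[e]_{\Lambda,p}\le\delta$ and $t\ge1$. Some realization of $e$ equals $g+u$ on $W$, where $\|g\|_\infty\le Ct\delta$ and $\|u\|_{(\Lambda)}\le C\delta/t$.

*Proof:* Multiply $e$ by a smooth cutoff that equals 1 on $W$ and is supported inside the ball of radius 2. Write the product as $\sum_{i\ge0}e_i$. Here $e_0$ collects the Littlewood-Paley pieces up to frequency $\Lambda$, and $e_i$ is the piece at frequency $2^i\Lambda$. The bounds on values and increments give $\mathbb E\|e_i\|_p^p\le(C\delta2^{-i\gamma})^p$.

Let $e_i'$ equal $e_i$ where $|e_i|\le t\delta2^{-i\gamma/2}$ and vanish elsewhere. Put $e_i''=e_i-e_i'$. Then

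$$\mathbb E\|e_i''\|_2^2\le(t\delta2^{-i\gamma/2})^{2-p}\,\mathbb E\|e_i\|_p^p\le C\delta^2t^{2-p}2^{-i\gamma p/2}.$$

Let $V_i$ be the multiplier with symbol $\upsilon(\xi/(2^i\Lambda))$, where $\upsilon\in C_c^\infty$ is real, even, and equal to 1 for $\|\xi\|\le2$. Then $V_ie_i=e_i$. Put $g=\sum V_ie_i'$ and $u=\sum V_ie_i''$. We always have $\|g\|_\infty\le Ct\delta$. By the choice of $p$,

$$\mathbb E\|u\|_{(\Lambda)}\le C\delta t^{1-p/2}\sum_i2^{i(r+3-\gamma p/4)}\le C\delta/t.$$

Choose a realization that satisfies this bound. □

We shall also use Fourier inversion in polar coordinates. With $dv$ the normalized measure on the unit sphere,

$$u(x)=\int F_v(\langle v,x\rangle)\,dv,\qquad F_v(t)=c_r\int_R\hat u(\xi v)|\xi|^{r-1}e^{i\xi t}d\xi,\tag{12}$$

and Plancherel's theorem gives

$$\int\|F_v^{(k)}\|_2^2\,dv=c_r'\int|\hat u(\xi)|^2\|\xi\|^{r-1+2k}d\xi.\tag{13}$$

**Lemma 5:** For every real $u$ with $\|u\|_{(\Lambda)}<\infty$ there is a sum $Q$ of at most $2\Lambda^r$ atoms with $\|u-Q\|_{C(W)}\le C\|u\|_{(\Lambda)}$.

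*Proof:* In (12) put $m_v=\|F_v\|_2+\Lambda^{-3}\|F_v'''\|_2$. By (13), $\int m_v\,dv\le C\Lambda^{(r-1)/2}\|u\|_{(\Lambda)}$. Also $\|\Pi_\mu XF_v\|_2\le C(1+\mu/\Lambda)^{-3}m_v$.

Draw $v$ with density proportional to $m_v$. Independently draw a dyadic $\mu$ with probability $\pi_\mu$ proportional to $\min(\mu/\Lambda,\Lambda/\mu)^{1/2}$. Then draw the atom of Lemma 2 for $\Pi_\mu XF_v$, evaluate it at $\langle v,x\rangle$, and divide by the joint density of $(v,\mu)$. This gives a random atom $Z$ with $\mathbb EZ=u$ on the ball of radius 2. We have

$$\sum_\mu\frac{\mu(1+\mu/\Lambda)^{2\gamma-6}}{\pi_\mu}\le C\Lambda,\qquad\sup_\mu\frac{\mu(1+\mu/\Lambda)^{\gamma-3}}{\pi_\mu}\le C\Lambda.$$

Hence (7) gives $[Z]_{\Lambda,2}\le C\Lambda^{r/2}\|u\|_{(\Lambda)}$ and $[Z]_{\Lambda,\infty}\le C\Lambda^{(r+1)/2}\|u\|_{(\Lambda)}$. By (10), the average $\bar Z$ of $n\le\Lambda^r$ copies satisfies

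$$[u-\bar Z]_{\Lambda,p}\le C(\Lambda^r/n)\|u\|_{(\Lambda)}.\tag{14}$$

Start with $u_0=u$. For $0\le j<j_*=r\log_2\Lambda$, apply (14) to $u_j$ with $n=2^{-j}\Lambda^r$, and then apply Lemma 4 with $t=2^jt_0$. If the constant $t_0$ is large, we obtain $u_j=Q_j+g_j+u_{j+1}$ on $W$, where $Q_j$ has $2^{-j}\Lambda^r$ atoms and

$$\|u_{j+1}\|_{(\Lambda)}\le\tfrac18\|u_j\|_{(\Lambda)},\qquad\|g_j\|_\infty\le C4^j\|u_j\|_{(\Lambda)}\le C2^{-j}\|u\|_{(\Lambda)}.$$

The last remainder satisfies $\|u_{j_*}\|_\infty\le C\Lambda^{r/2}8^{-j_*}\|u\|_{(\Lambda)}\le C\|u\|_{(\Lambda)}$. Take $Q=\sum Q_j$. □

*Proof of Theorem 2:* Let $\|f\|_{C^s(W)}=1$. Extend $f$, with bounded norm, to a function supported in the ball of radius 2. Index its Littlewood-Paley pieces by their dyadic frequencies $\lambda$, so that $\|f_\lambda\|_\infty+\|f_\lambda\|_2\le C\lambda^{-s}$. Fix a dyadic $\Lambda$. Dropping the pieces with $\lambda>\Lambda$ costs $C\Lambda^{-s}$.

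For $\lambda\le\Lambda$, put $m_\lambda=\lceil50\lambda(\Lambda/\lambda)^\varepsilon\rceil$. Let $N_\lambda$ be the least dyadic number that is at least $4\lambda(\Lambda/\lambda)^{r(1-\varepsilon)}$. Then $m_\lambda\ge\Lambda^\varepsilon$ and $N_\lambda\ge\Lambda^{1/2}$.

Apply (12) to $f_\lambda$. By Carathéodory's theorem, the sphere has a cubature formula with positive weights $\omega_k$ and at most $Cm_\lambda^{r-1}$ nodes $v_k$ that is exact in degree $m_\lambda$. Repeating nodes, we may also require $\omega_k\le m_\lambda^{1-r}$. Averaging over rotations shows that some rotated formula satisfies $\sum\omega_k\|F_{v_k}\|_2^2\le\int\|F_v\|_2^2dv$. By (13),

$$\sum_k\omega_k^2\|F_{v_k}\|_2^2\le C\|f_\lambda\|_2^2\le C\lambda^{-2s}.\tag{15}$$

We can write $F_v(\langle v,x\rangle)=\int f(y)k_\lambda(\langle v,x-y\rangle)dy$, where $k_\lambda$ does not depend on $v$ and $|k_\lambda^{(j)}|\le C\lambda^r(2\lambda)^j$. Here $\|x-y\|\le4$. Taylor's theorem shows that the cubature error is at most $C\lambda^r2^{-m_\lambda}$.

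Let $P_k$ be the Fourier partial sum of $XF_{v_k}$ of degree $N_\lambda$. The spectrum of $F_{v_k}$ lies in $[-2\lambda,2\lambda]$, the functions $\zeta/\rho$ and $\zeta_1$ are smooth, and $N_\lambda\ge4\lambda$. Hence, for every $j$,

$$\|XF_{v_k}-P_k\|_\infty\le C_jN_\lambda^{-j}\|F_{v_k}\|_2,\qquad\|P_k\|_{H^\tau}\le C\lambda^\tau\|F_{v_k}\|_2.$$

Summed over $\lambda$, the cubature and truncation errors are smaller than $C\Lambda^{-s}$.

Apply Lemma 3 independently to the $P_k$, obtaining $Q_k$. Put

$$e_\lambda(x)=\sum_k\omega_k(\rho P_k-Q_k)(\langle v_k,x\rangle).$$

The terms are independent and centered. By (10) and (15), $[e_\lambda]_{N_\lambda,p}\le C(\lambda/N_\lambda)^\tau\lambda^{-s}$. Since $1+N_\lambda/\Lambda\le C(\Lambda/\lambda)^r$, condition (2) gives

$$\Big[\sum_{\lambda\le\Lambda}e_\lambda\Big]_{\Lambda,p}\le C\Lambda^{-s}\sum_{\lambda\le\Lambda}(\lambda/\Lambda)^{r(1-\varepsilon)\tau-s-r\gamma}\le C\Lambda^{-s}.$$

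The number of atoms used is at most

$$C\sum_{\lambda\le\Lambda}m_\lambda^{r-1}N_\lambda\le C\Lambda^r\sum_{\lambda\le\Lambda}(\lambda/\Lambda)^\varepsilon\le C\Lambda^r.$$

By Lemma 4 with $t=1$, some realization of $\sum e_\lambda$ equals $g+u$ on $W$, with $\|g\|_\infty+\|u\|_{(\Lambda)}\le C\Lambda^{-s}$. Approximate $u$ by Lemma 5. Altogether, $C\Lambda^r$ atoms approximate $f$ uniformly within $C\Lambda^{-s}$. By Lemma 1(a), this proves (1). □

## VI. Consequences and sharpness

Call a function locally Hölder if each point has a neighborhood on which it is Hölder of some positive order.

**Theorem 3:** Let $K(x)=\varphi(\|x\|)$ be continuous, with $\varphi$ locally Hölder on $(0,\infty)$. The following are equivalent.

(i) $S_1(K)$ is dense in $C(W)$.

(ii) $K$ is not a polynomial.

(iii) $S_1(K)$ has the classical rate on $C^s$ for every $0<s\le r/2$.

The same equivalence holds for $\Sigma(\varphi)$ when $\varphi$ is locally Hölder on $R$, with $\varphi$ in place of $K$ in (ii).

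*Proof:* Only (ii)⇒(iii) needs proof. Theorem 2 gives it, except in the radial case when $K$ is polyharmonic on $R^r\setminus\{0\}$.

In that case $K$ is a combination of even powers of $\|x\|$ and of functions $\Gamma_j$. Here $\Gamma_j(x)=\|x\|^{2j-r}$, multiplied by $\log\|x\|$ if $2j-r$ is a nonnegative even integer. By continuity, only indices with $2j>r$ occur, and by (ii) at least one does. The dilates of $K$ span a finite-dimensional space that is invariant under $\langle x,\nabla\rangle$. Its decomposition into generalized eigenspaces shows that it contains one of these $\Gamma_j$. We may therefore use $\Gamma_j$ as the kernel, and we argue as in [6].

For $g\in C_c^\infty$ we have $g(x)=c_j\int\Delta^jg(z)\,\Gamma_j(x-z)\,dz$. On each cube of a grid of side $h$, replace $\Gamma_j(x-z)$ by its tensor-product interpolant of degree $2j$ in $z$. The derivatives of $\Gamma_j$ of order $2j+1$ are homogeneous of degree $-r-1$. By scaling, the interpolation error is at most $Ch^{2j-r}(1+\|x-z\|/h)^{-r-1}$. For $g$ supported in a fixed ball, this gives a network with $Ch^{-r}$ nodes and error at most $Ch^{2j}\|\Delta^jg\|_\infty$. If $\|f\|_{C^s(W)}=1$, smoothing an extension of $f$ gives such a $g$ with $\|f-g\|_{C(W)}\le Ch^s$ and $\|\Delta^jg\|_\infty\le Ch^{s-2j}$, because $s<2j$. Take $h$ comparable to $n^{-1/r}$. □

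The inversion formula also gives a bound of the type proved by Barron [16] for sigmoids. For general bounded activations, under a Fourier condition, Siegel and Xu [19] obtained the order $n^{-1/4}$.

**Theorem 4:** In either case of Theorem 2, suppose that $\varphi\notin C^\infty(I)$. Let $f(x)=\int\cos(\langle\xi,x\rangle+b)\,d\mathsf m(\xi,b)$, where $\mathsf m$ is a positive measure and $V=\int(1+\|\xi\|)^{1/2}d\mathsf m<\infty$. For every probability measure $\mathsf P$ on $W$ and every $n$, some network $Q$ with at most $n$ nodes satisfies

$$\|f-Q\|_{L^2(\mathsf P)}\le CVn^{-1/2}.$$

The constant depends on $\varphi$ but not on $r$.

*Proof:* Let $F(t)=\cos(\|\xi\|t+b)$. Then $\|\Pi_\mu XF\|_2\le C\min(1,(1+\|\xi\|)/\mu)$, so

$$\sum_\mu\sqrt\mu\,\|\Pi_\mu XF\|_2\le C(1+\|\xi\|)^{1/2}.$$

Draw $(\xi,b,\mu)$ with probability proportional to $\sqrt\mu\,\|\Pi_\mu XF\|_2\,d\mathsf m$. Then draw the atom of Lemma 2 in the direction of $\xi$ (any direction if $\xi=0$), and divide by the density. This gives a random atom with mean $f(x)$ and second moment at most $CV^2$ at every $x\in W$. Neither this constant nor $M$ depends on $r$, since any fixed $\beta\in(1/q,\alpha)$ may be used. Average $\lfloor n/(M+1)\rfloor$ copies and apply Lemma 1(a). If $n\le M$, take $Q=0$. □

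Two examples show the limits of Theorems 2 and 3.

**Example 1 (the rate in Theorem 3).** Let $K=\Gamma_j$ with $2j>r$. Place $n+1$ disjoint open balls in $W$, with centers $x_l$ and radius $h$ comparable to $n^{-1/r}$. Take a nonzero smooth $g$ supported inside the unit ball. The function $f=h^s\sum_lg((\cdot-x_l)/h)$ has bounded $C^s$ norm.

For any $Q\in S_1(K)$ with $n$ nodes, one of the balls contains no centroid, and $\Delta^jQ=0$ there. Integrate $f-Q$ against $(\Delta^jg)((\cdot-x_l)/h)$ on this ball. Since $\int g\,\Delta^jg\ne0$, we get $d_n(f,S_1(K))\ge cn^{-s/r}$.

**Example 2 (the range in Theorem 2).** Let $r\ge2$ and $K(x)=(1-\|x\|^2)_+^m$ with an integer $m\ge1$. Here $\alpha=m+1/2$, so Theorem 2 gives the classical rate for $s<r(m+1)$.

The $h$-neighborhood of any sphere meets $W$ in volume at most $Ch$. Hence, for any $Q\in S_1(K)$ with $n$ nodes, some ball of radius $c/n$ in $W$ avoids the boundaries of all $n$ supports. The operator $(\partial_1+i\partial_2)^2$ annihilates $\|x-z\|^2$, so $(\partial_1+i\partial_2)^{m+1}$ annihilates $Q$ on this ball. It maps $x_1^{m+1}$ to $(m+1)!$. Testing against a rescaled bump function gives

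$$d_n(x_1^{m+1},S_1(K))\ge cn^{-m-1}.$$

Thus (1) fails for every $s>r(\alpha+1/2)$.

## VII. Concluding remarks

The relation between error and number of nodes asked for in [4] has been obtained for all smooth universal kernels in the three classes. It has also been obtained, in the stated ranges of $s$, for rough radial kernels with variable smoothing factors and for rough activations. In the rough case the networks come from a discretization of the inversion formula (9). Every nonpolynomial Lipschitz activation has the classical rate for $s<3r/2$. For $r\ge2$ this exceeds the range $s\le(r+3)/2$ given in [13] for $t_+$.

The theorems count nodes only. They give no bound on the weights or the centroids, and particular kernels may converge faster than (1). The threshold $r(\alpha+1/2)$ has been shown to be sharp only for $r\ge2$ and $\alpha=m+1/2$. Three cases are not settled here: merely continuous kernels, nonradial kernels of finite smoothness, and the class $S_0(K)$ for rough kernels.
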